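# Optimal Joint Policy Testing from One Partially Observed Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence joint policy testing when the state of a finite Markov decision process is hidden and all data come from one trajectory without resets. The number of hidden states is known, and the target policies have finite memory and nonzero values. The only assumption on the dynamics is that uniformly random actions make the hidden chain ergodic. We require neither informative observations nor a stable filter.

We show that the best $n$-step information against sign-flipped models is $n/T^\star(p)+O(\sqrt n\log n)$ from every initial belief. If $T^\star(p)=\infty$, no strategy can be $\delta$-correct and terminate almost surely at $p$ when $\delta$ is small. Otherwise, with $L=\log(1/\delta)$, every $\delta$-correct strategy needs $T^\star(p)L-O(\sqrt L\log L)$ observations in expectation. A single algorithm needs at most $T^\star(p)L+O(L^{1-\zeta})$, for an instance-dependent $\zeta>0$.

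For rational data, $T^\star(p)$ is computable and its finiteness is decidable. In contrast, under the same ergodicity assumption, no algorithm can approximate the optimal long-run average of a hidden reward. The difference is explained by a retry principle for observable scores, which also makes the optimal average of an observed reward computable. We give no polynomial runtime bound.

## 1 Introduction

A system on which policies are compared rarely exposes its full state. The experimenter sees responses or sensor readings, while each action also changes unobserved variables that affect later responses. We study *joint policy testing* in this situation. Given $J$ target policies and an unknown partially observed Markov decision process (POMDP), the learner must report the sign of each policy's value, with error probability at most $\delta$, from one adaptively controlled trajectory.

Wang and Ariu (2026) determined the first-order sample complexity when the state is observed. Their characteristic time is a max–min program over stationary occupancies. Their algorithm attains it under *anchor-policy ergodicity*, meaning that uniformly random actions induce an ergodic chain. The analysis rests on visit counts, which determine the information against every alternative model.

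Hidden states remove this structure. The information in an observation depends on the whole past, through one filter for the true model and one for each alternative. Anchor-policy ergodicity does not make these filters forget: an action may permute the hidden states while emitting a constant symbol. Optimal experiment design thus becomes a long-run average control problem for a POMDP. In general, the value of such a problem depends on the initial belief and cannot be approximated by any algorithm, even under anchor-policy ergodicity.

Our main contribution is to show that neither obstacle arises for information, and that anchor-policy ergodicity suffices for a complete first-order theory. The reason is that a learner can watch its evidence accumulate. It can act as though the hidden state were favorable, abandon the attempt when the evidence falls behind schedule, and try again.

**The characteristic time and lower bound.** Theorem 1 shows that the optimal $n$-step information has a linear rate $1/T^\star(p)$, independent of the initial belief, with an explicit error of order $\sqrt n\log n$. Theorem 2 gives the corresponding lower bound at finite $\delta$. Proposition 1 characterizes the instances with $T^\star(p)=\infty$ and shows that testing is impossible there.

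**Attaining the bound.** The algorithm PT-CH, for *Policy Testing with Certified Horizons*, fits a model to short observation windows. It then plans over the longest horizon on which all fitting models nearly agree. Theorems 2 and 3 give

$$\lim_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}=T^\star(p)$$

at every admissible instance with $T^\star(p)<\infty$. With observed states, this is the constant of Wang and Ariu (2026).

**Computability.** Corollary 1 computes $T^\star(p)$ from rational data. The underlying retry principle, Theorem 4, also applies to planning. Under anchor-policy ergodicity, the optimal long-run average reward is computable when rewards are observed, and cannot be approximated when they are hidden (Corollary 2).

**Guarantee and scope.** The upper and lower bounds match at first order, but their remainders differ. The constants depend on the instance, and the planning problems have size exponential in the horizon.

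### 1.1 Related work

**Instance-optimal testing.** The max–min approach originates with Chernoff (1959) and was developed for bandits by Garivier and Kaufmann (2016). Al Marjani et al. (2021) added navigation constraints. Optimal constants are known for policy testing under static sampling (Ariu et al., 2026), joint testing along a trajectory (Wang and Ariu, 2026), episodic policy identification (Kone and Jamieson, 2026), and passive Markov data (Sethi et al., 2026). All of these observe the state.

Degenne and Serré (2026) characterize general bandit identification through designs played in blocks. Our benchmark is also a limit over blocks. Their observations are independent, whereas our blocks are linked by a hidden state that cannot be reset.

**Hidden-state models.** Fuh (2003) and Darwin and Kiefer (2022) analyze likelihood-ratio tests between two uncontrolled hidden Markov models. Liu et al. (2022) learn episodic POMDPs under a revealing condition on the observations. The use of random actions as an approximate reset comes from Even-Dar et al. (2005). We know of no earlier matching instance-specific bounds for composite testing in a controlled hidden-state model without resets.

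**Long-run average POMDPs.** Approximating the optimal gain is undecidable in general (Madani et al., 2003), although finite-memory policies approach it (Chatterjee et al., 2022). Positive results impose conditions that control the dependence on the initial belief (Platzman, 1980; Chatterjee et al., 2024). Theorem 4 instead uses observability of the score. Its proof combines approximate resets with a count of record times, in the style of the lemma of Pliss (1972).

## 2 Problem setup and lower bound

Let $\mathcal S,\mathcal A,\mathcal O$ be known finite sets of hidden states, actions and observations. The initial state $s_0$ has a known full-support law $\rho$. In round $t$, the learner chooses $a_t$, the system draws $(s_t,o_t)\sim p(\cdot,\cdot\mid s_{t-1},a_t)$, and only $o_t$ is revealed.

The unknown kernel lies in $\mathcal P:=\mathcal R^{\mathcal S\times\mathcal A}$, where $\mathcal R\subseteq\Delta(\mathcal S\times\mathcal O)$ is a known polytope. The main cases are:

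- **Unknown sensor:** $\mathcal R$ is the whole simplex.
- **Known sensor:** rows have the form $T(s'\mid s,a)O(o\mid s')$, with $O$ known and $T$ arbitrary.
- **Observed state:** the sensor is known and equals the identity.

We discard observations that are impossible under every row of $\mathcal R$.

Put $M^p_{ao}(s,s'):=p(s',o\mid s,a)$. For a word $w=(a_1,o_1,\dots,a_n,o_n)$ and an initial law $\nu$, write

$$p_\nu(w):=\nu M^p_{a_1o_1}\cdots M^p_{a_no_n}\mathbf 1 .$$

A behavior policy $\chi$ may be randomized and history dependent. It gives $w$ probability $\chi(w)p_\nu(w)$, where $\chi(w)$ is the product of its action probabilities. The vectors $(\chi(w))_{|w|=n}$ form a polytope $\mathcal X_n$. We write $w_t$ for the word observed through round $t$.

### 2.1 Admissible instances and correct testing

The *anchor policy* chooses actions uniformly and independently. Its hidden transition matrix is $P_p:=|\mathcal A|^{-1}\sum_{a,o}M^p_{ao}$. When $P_p$ is irreducible, $\mu_p$ denotes its stationary law.

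The target policies are finite-state controllers. Let $V_{p,j}$ be the expected discounted sum of a known reward $r(s,a,o)$ under policy $j$. Evaluation starts either from $\rho$ or from $\mu_p$; we call the latter a *warm start*. In both cases, the Bellman equations make $V_{p,j}$ a rational function of $p$. The general theory uses only the following properties.

**Assumption 1 (Values and nontriviality).** *Each map $p\mapsto V_{p,j}$ is continuous and semialgebraic on the kernels with irreducible $P_p$. At least two sign vectors in $\{+,-\}^J$ occur.*

**Assumption 2 (Anchor-policy ergodicity).** *The matrix $P_p$ is irreducible and aperiodic.*

Assumption 1 holds throughout. We quantify Assumption 2 by

$$H(p):=\min_{m\ge1}\frac{m}{\min_{s,s'}P_p^m(s,s')}<\infty .$$

The admissible class $\mathcal M$ consists of the kernels that satisfy Assumption 2 and have all $V_{p,j}\neq0$. Let $\mathrm{Ans}(p)$ be the vector of signs, and let $\mathcal I$ be the set of answers occurring in $\mathcal M$. Define

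$$\mathrm{Alt}_i:=\{q\in\mathcal M:\mathrm{Ans}(q)\ne i\},\qquad \mathrm{Alt}(p):=\mathrm{Alt}_{\mathrm{Ans}(p)} .$$

Each $\mathrm{Alt}_i$ is nonempty, semialgebraic and relatively open in $\mathcal P$.

**Definition 1.** *A strategy with stopping time $\tau$ and decision $\hat\imath$ is $\delta$-correct if $\mathbb P_p(\tau<\infty,\ \hat\imath\neq\mathrm{Ans}(p))\le\delta$ for all $p\in\mathcal M$.*

We treat termination separately, because hidden states can make it impossible.

### 2.2 Finite-horizon information and characteristic time

For a pair $\theta=(p,\nu)\in\mathcal P\times\Delta(\mathcal S)$, write $\theta(w):=p_\nu(w)$ and

$$\Phi_n(\theta;\chi,q):=\sum_{|w|=n}\chi(w)\theta(w)\log\frac{\theta(w)}{q_\rho(w)},\qquad F_n(\theta;i,\chi):=\inf_{q\in\mathrm{Alt}_i}\Phi_n(\theta;\chi,q).$$

For $p\in\mathcal M$, the optimal $n$-step information from the belief $\nu$ is

$$I_n(p,\nu):=\sup_{\chi\in\mathcal X_n}F_n\big((p,\nu);\mathrm{Ans}(p),\chi\big).$$

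**Theorem 1 (Information rate).** *There is a constant $c_0$, depending only on the testing problem, with the following property. For every $p\in\mathcal M$ there is $D(p)\in[0,\infty)$ such that, for all $n\ge1$ and all $\nu\in\Delta(\mathcal S)$,*

$$|I_n(p,\nu)-nD(p)|\le3+8c_0\log(2n)\sqrt{H(p)\,n}. \tag{1}$$

The *characteristic time* is $T^\star(p):=1/D(p)$. Since $\nu$ may be a point mass, even choosing the initial hidden state would not improve the rate.

Call two pairs $\theta,\theta'$ *equivalent* if $\theta(w)=\theta'(w)$ for every word.

**Proposition 1 (When testing is possible).** *Let $p\in\mathcal M$. Then $T^\star(p)=\infty$ if and only if $(p,\mu_p)$ is equivalent to some $(q,\nu)$ with $q$ in the closure of $\mathrm{Alt}(p)$. In that case, every $\delta$-correct strategy satisfies*

$$\mathbb P_p(\tau<\infty)\le\delta\Big(1+\frac1{\rho_{\min}\,\mu_{p,\min}}\Big),$$

*where the subscript $\min$ denotes the smallest coordinate.*

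**Proposition 2 (Standard cases).**

*(a) If the sensor is known and the vectors $O(\cdot\mid s)$ are linearly independent, then $T^\star<\infty$ on all of $\mathcal M$.*

*(b) Suppose the sensor is unknown, $|\mathcal O|\ge2$, rewards have the form $r(a,o)$, and values use a warm start with a fixed initial controller state. Then $T^\star<\infty$ at Lebesgue-almost every $p\in\mathcal M$.*

*(c) For the observed-state problem of Wang and Ariu (2026), $T^\star$ equals their characteristic time.*

### 2.3 Lower bound

Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Theorem 2 (Lower bound).** *Let $p\in\mathcal M$ and $0<\delta<1/2$. Every $\delta$-correct strategy with $x:=\mathbb E_p[\tau]<\infty$ satisfies*

$$\mathrm{kl}(1-\delta,\delta)\le D(p)\,x+3+5c_0\log(2x+2)\sqrt{H(p)\,x}. \tag{2}$$

*In particular, if $T^\star(p)<\infty$ and $L=\log(1/\delta)\to\infty$, then*

$$\mathbb E_p[\tau]\ge T^\star(p)L-O(\sqrt L\log L).$$

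## 3 PT-CH: certify, estimate, plan, and navigate

The hidden kernel need not be identifiable, so the algorithm estimates observable word probabilities. Put $\ell:=2|\mathcal S|$, and let $W(\theta)$ be the law of a length-$\ell$ word under $\theta$ and the anchor policy. Measure disagreement over $n$ controlled rounds by

$$\mathrm{dist}_n(\theta,\theta'):=\max_{\chi\in\mathcal X_n}\sum_{|w|=n}\chi(w)\,|\theta(w)-\theta'(w)| .$$

### 3.1 Certify: one likelihood region for all signs

Let $d:=\dim\mathcal P$ and $\beta(t,\delta):=\log\big(3(t+1)^d/\delta\big)$. The plausible set is

$$\mathcal Q_t:=\Big\{q\in\mathcal M:\ q_\rho(w_t)>e^{-\beta(t,\delta)}\max_{p'\in\mathcal P}p'_\rho(w_t)\Big\}.$$

After each round, the algorithm checks whether $\mathcal Q_t\cap\mathrm{Alt}_i=\varnothing$ for some $i\in\mathcal I$. If so, it stops and returns such an $i$.

### 3.2 Estimate, plan, and navigate

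Sampling proceeds in epochs, each divided into cycles. A cycle begins with anchor rounds. These bring the law of the hidden state close to $\mu_p$, after averaging over the actions and observations in those rounds.

**Algorithm 1 (PT-CH).** For $k=1,2,\dots$, perform the following steps until certification succeeds.

1. **Estimate.** Run $\lceil2^{3k/4}\rceil$ cycles, each consisting of $k^2$ anchor rounds followed by $\ell$ recorded anchor rounds. Let $\widehat W_k$ be the empirical law of the recorded words, and set
$$\Theta_k:=\{\theta\in\mathcal P\times\Delta(\mathcal S):\|W(\theta)-\widehat W_k\|_\infty\le2^{-k/3}\}.$$
2. **Plan.** Let $n_k$ be the largest $n\le2^{k/2}$ such that $\mathrm{dist}_n(\theta,\theta')\le1/n$ for all $\theta,\theta'\in\Theta_k$. Pick $\theta_k\in\Theta_k$. Choose $(i_k,\chi_k)$ to maximize $F_{n_k}(\theta_k;i,\chi)$ within additive error 2. If $\Theta_k$ is empty or no $n$ qualifies, use $n_k=1$ and the anchor policy.
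3. **Navigate.** Run $\lceil2^k/(k^2+n_k)\rceil$ cycles. Each consists of $k^2$ anchor rounds followed by $n_k$ rounds of $\chi_k$, started from an empty history.

The sampling rule uses neither $\delta$ nor $H(p)$.

### 3.3 Main guarantee

**Theorem 3 (Correctness and upper bound).** *PT-CH is $\delta$-correct for every $\delta\in(0,1)$. For each $p\in\mathcal M$ with $T^\star(p)<\infty$, its stopping time has finite mean, and there is $\zeta=\zeta(p)>0$ such that*

$$\mathbb E_p[\tau_\delta]\le T^\star(p)L+O(L^{1-\zeta})\qquad\text{as }L=\log(1/\delta)\to\infty .$$

By Proposition 1 and Theorem 2, PT-CH is therefore first-order optimal at every admissible instance where high-confidence testing is possible.

### 3.4 Proof sketch

1. **Reducing to one score.** Polynomially many positive alternatives nearly dominate all others in likelihood. The minimax theorem replaces their minimum by a weighted average. The learner's forecasting advantage over that average is an observable score.
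2. **Removing the initial belief.** If a score grows at rate $v$, then from a positive fraction of times its future increments stay above a line of slope $v-\varepsilon$. The learner imitates the continuation from one such time and restarts whenever it falls below the line. Each failure has bounded cost relative to the line, however long the attempt lasted. This leads to Theorems 1 and 2.
3. **Learning the design.** Words of length $2|\mathcal S|$ determine all word probabilities. A quantitative version of this fact makes $n_k$ grow polynomially in the epoch length. By (1), each navigation cycle then gathers information at nearly the optimal rate.
4. **Stopping.** Concentration over the finite set of alternatives converts expected information into observed evidence, with summable failure probabilities.

### 3.5 Computational considerations

Say that the problem has *rational data* if $\mathcal R$, $\rho$ and the graphs of the value maps are given by formulas with rational coefficients. For the value maps, this holds when the rewards, discount and controllers are rational.

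**Corollary 1 (Computability).** *Given rational data and a rational $p\in\mathcal M$, one can decide whether $T^\star(p)<\infty$ and, if so, compute it to any prescribed precision. For rational data and rational $\delta$, every step of PT-CH is computable.*

The procedures use quantifier elimination and linear programs over histories, and are not efficient.

## 4 The retry principle and long-run planning

Allow the learner to attach to each action a *bet* $f$ from a fixed set. Bets do not affect the dynamics. A *record* is a finite sequence of triples $(a,f,o)$, and a *score* is a real function $G$ on records with $G(\varnothing)=0$. In this section, $w_n$ denotes the record after $n$ rounds.

Write $G(w\mid h):=G(hw)-G(h)$. The score is *$B$-bounded* if

$$|G(w\mid h)|\le B\ \text{ when }|w|=1,\qquad |G(w\mid h)-G(w\mid h')|\le B\ \text{ for all }w,h,h'. \tag{3}$$

**Theorem 4 (Retry principle).** *Let $p$ satisfy Assumption 2, put $H=H(p)$, and let $G$ be $B$-bounded. Define*

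$$v:=\limsup_{n\to\infty}\frac1n\sup\mathbb E[G(w_n)],$$

*where the supremum is over initial laws and strategies.*

*(a) For every initial law, strategy and stopping time $\tau$ with finite mean,*
$$\mathbb E[G(w_\tau)]\le v\,\mathbb E[\tau]+5B\sqrt{H\,\mathbb E[\tau]} .$$

*(b) For every $n$, there is a strategy that satisfies, from every initial law,*
$$\mathbb E[G(w_n)]\ge vn-8B\sqrt{Hn}.$$

The *optimal gain* is the supremum over strategies of the lower limit of the expected average reward.

**Corollary 2 (Observed and hidden rewards).** *Consider POMDPs satisfying Assumption 2.*

*(a) For rewards $r(a,o)\in[-1,1]$, the optimal gain $v$ is independent of the initial law, and every optimal $n$-step value is within $8\sqrt{H(p)n}$ of $nv$. Hence $v$ is computable for rational inputs.*

*(b) For hidden rewards $r(s)\in\{0,1\}$, no algorithm approximates the optimal gain from a given initial state within $1/4$ on all rational inputs.*

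Part (b) is a direct adaptation of the undecidability result of Madani et al. (2003). It shows that the score in Theorem 4 must be observable.

## 5 Conclusion

Anchor-policy ergodicity is enough to determine the first-order cost of joint policy testing with hidden states. Each admissible instance is either untestable at high confidence or has optimal cost $(1+o(1))T^\star(p)\log(1/\delta)$, attained by one algorithm. Theorems 1–3 use the target policies only through the open semialgebraic sets $\mathrm{Alt}_i$. They therefore also cover identifying the unique best policy in a finite list of controllers.

The results require a known hidden state space, and $H(p)$ can be exponentially large in its size. The optimal remainder is left open, as are efficient algorithms for structured subclasses.

## Appendix roadmap

Appendix A proves the retry principle. Appendix B establishes three approximation lemmas. Appendix C proves Theorems 1 and 2, and Appendix D treats finiteness of the characteristic time. Appendix E analyzes PT-CH. Appendix F proves the computability statements.

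## A Proof of the retry principle

Choose $m$ attaining $H$, and put $\alpha:=\min_{s,s'}P_p^m(s,s')$, so that $H=m/\alpha$. Note that $|v|\le B$.

By conditioning on private randomness, the supremum defining $v$ may be restricted to deterministic strategies. The same conditioning and Jensen's inequality reduce part (a) to deterministic strategies.

### A.1 Attempts

Fix a rate $c\in[-B,B]$, a deterministic strategy $\sigma$, a record $h$, and a bounded stopping rule for continuations of $h$. An *attempt* has three steps:

1. Play the anchor policy for $m$ rounds, with any fixed bet.
2. Act as $\sigma$ would after $h$. Let $w$ be the record produced in this step, and monitor the *virtual surplus* $R(w):=G(w\mid h)-c|w|$.
3. Abort as soon as $R(w)<0$. If the stopping rule fires without an abort, the attempt *survives*.

The *actual surplus* of an attempt is the increase in the actual score minus $c$ times its duration. Attempts have two properties.

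**(A1)** The actual surplus is at least $R(w)\mathbf 1\{\text{survival}\}-5Bm$. If the attempt is cut off at any time, its actual surplus is at least $-5Bm$.

Indeed, the anchor rounds cost at most $2Bm$. By (3), replacing $h$ by the actual past changes the continuation score by at most $B$. The virtual surplus is nonnegative before an abort and at least $-2B$ at an abort.

**(A2)** Conditionally on the past before the attempt, each continuation has at least $\alpha$ times the probability that it would have from any belief $b$.

Indeed, averaged over the anchor rounds, the hidden state has a law $\nu'$ with $\nu'(s)\ge\alpha\ge\alpha b(s)$. Step 2 ignores what happened in those rounds, so its word probabilities are $p_{\nu'}(w)\ge\alpha p_b(w)$.

### A.2 Record times

**Lemma 1.** *Let $R_0=0,R_1,\dots,R_n$ satisfy $R_{k+1}-R_k\le2B$. Put $U_k:=\mathbf 1\{R_t\ge R_k\text{ for all }k\le t\le n\}$. Then*

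$$R_n\le2B\sum_{k<n}U_k,\qquad (R_n^+)^2\le4B\sum_{k<n}U_k(R_n-R_k).$$

*Proof.* Let $z_k:=\min_{k\le t\le n}R_t$. This sequence is nondecreasing, with $z_0\le0$ and $z_n=R_n$. If $z_{k+1}>z_k$, then $z_k=R_k$, $U_k=1$, and $z_{k+1}-z_k\le2B$. Summing the increments gives the first inequality. Also,

$$(R_n-z_k)^2-(R_n-z_{k+1})^2\le2(z_{k+1}-z_k)(R_n-z_k)\le4BU_k(R_n-R_k).$$

Sum over $k$ and use $R_n^+\le R_n-z_0$. ∎

### A.3 Proof of Theorem 4

*Part (a).* Since $|G(w_t)|\le Bt$, dominated convergence lets us assume that $\tau$ is bounded. Put $R_t:=G(w_t)-vt$, and define $U_k$ with terminal time $\tau$. For a positive-probability record $h$ of length $k$ at which the strategy has not stopped, set

$$Y(h):=\mathbb E[U_k(R_\tau-R_k)\mid w_k=h].$$

We claim that $Y(h)\le5BH$. Form attempts from $h$, the given strategy and stopping rule, and the rate $c=v$. By (A1) and (A2), each attempt has conditional expected actual surplus at least $\alpha Y(h)-5Bm$.

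Suppose this number is positive, and repeat attempts forever. Their durations are bounded by some $\bar n$. Hence the attempts begun in the first $n$ rounds have total expected surplus at least $(\alpha Y(h)-5Bm)n/\bar n$. Cutting off the last attempt changes the surplus by at most $2B\bar n$. The resulting strategy has rate strictly above $v$, a contradiction.

Lemma 1 now gives

$$\mathbb E[(R_\tau^+)^2]\le4B\cdot5BH\sum_k\mathbb P(\tau>k)=20B^2H\,\mathbb E[\tau].$$

Part (a) follows from the Cauchy–Schwarz inequality.

*Part (b).* Put $\varepsilon:=B\sqrt{15H/n}$ and $c:=v-\varepsilon$. If $c<-B$, every strategy has $G(w_n)\ge cn$, which suffices.

Otherwise, let $R_t:=G(w_t)-ct$. Along a sequence $N\to\infty$, there are initial laws and deterministic strategies with $\mathbb E[R_N]\ge(\varepsilon-o(1))N$. Lemma 1 gives

$$\sum_{k<N}\mathbb P(U_k=1)\ge\frac{(\varepsilon-o(1))N}{2B}.$$

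The last $n$ indices contribute at most $n$. For large $N$, some $k\le N-n$ therefore has $\mathbb P(U_k=1)\ge\varepsilon/(3B)$. Thus there is a record $h$ after which the virtual surplus stays nonnegative for $n$ rounds with conditional probability at least $\varepsilon/(3B)$.

Form attempts from this $h$, with a stopping rule that fires after $n$ rounds. Repeat them until total time $n$. By (A2), each attempt, if allowed to finish, survives with conditional probability at least $\alpha\varepsilon/(3B)$. A surviving attempt covers the rest of the horizon. The expected number of attempts is therefore at most $3B/(\alpha\varepsilon)$.

By (A1), from every initial law,

$$\mathbb E[G(w_n)]\ge(v-\varepsilon)n-\frac{15B^2H}{\varepsilon}\ge vn-8B\sqrt{Hn}.\qquad∎$$

## B Approximation lemmas

We use three standard facts about semialgebraic sets (Tarski, 1951; Bochnak et al., 1998, Chapter 2).

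- **(S1)** Sets defined by first-order formulas over the ordered real field are semialgebraic. For formulas with algebraic coefficients, truth is decidable, and an algebraic point of a nonempty set can be found.
- **(S2)** A positive semialgebraic function of $\eta\in(0,1]$ is at least $c\eta^k$ near zero, for some $c,k>0$.
- **(S3)** If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\kappa$ for some $C$ and $\kappa\in(0,1]$. This is the Łojasiewicz inequality.

### B.1 Finite covers of the alternatives

Let $u$ be the average of the vertices of $\mathcal R$, and let $E$ be its support. Every row of $\mathcal R$ is supported in $E$. Call a kernel *$B$-regular* if every row is at least $e^{-B}$ on $E$.

For such a kernel $q$, every predictive probability of an observation is at least $e^{-B}$. Comparing first transitions also gives

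$$q_\nu(w)\ge e^{-B}q_{\nu'}(w)\qquad\text{for all }\nu,\nu',w. \tag{4}$$

**Lemma 2.** *There is an integer $c_0$ such that, with $B_n:=c_0\log(2n)$, the following holds for every $i\in\mathcal I$ and $n\ge1$. There is a finite set $Q_{i,n}\subseteq\mathrm{Alt}_i$ of $B_n$-regular kernels, with $\log|Q_{i,n}|=O(\log 2n)$, such that every $q$ in the closure of $\mathrm{Alt}_i$ satisfies $q\le e^{1/n}q'$ entrywise for some $q'\in Q_{i,n}$. Consequently,*

$$q_\rho(w)\le e^{|w|/n}q'_\rho(w)\qquad\text{for all }w. \tag{5}$$

*Proof.* Let $\Gamma$ be the closure of $\mathrm{Alt}_i$, and let $\min_E q'$ denote the smallest entry on $E$ among the rows of $q'$. For $\eta\in(0,1]$, put

$$b(\eta):=\inf_{q\in\Gamma}\ \sup\{\min\nolimits_E q':\ q'\in\mathrm{Alt}_i,\ q\le(1+\eta)q'\}.$$

Given $q\in\Gamma$, choose $q''\in\mathrm{Alt}_i$ so close to $q$ that $(1+\eta)q''>q$ on the positive entries of $q$. Mix each row of $q''$ slightly with $u$. By openness, this gives $q'\in\mathrm{Alt}_i$ with $(1+\eta)q'>q$ on all of $E$. The same $q'$ works on a neighborhood of $q$, so compactness gives $b(\eta)>0$.

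The function $b$ is nondecreasing and semialgebraic. By (S2), some integer $c_0$, common to the finitely many answers, satisfies

$$b(\eta)>\eta^{c_0}\qquad(0<\eta\le1/2). \tag{6}$$

Taking $\eta=1/(2n)$ shows that each $q\in\Gamma$ is at most $e^{1/(2n)}$ times a $B_n$-regular alternative. Partition those alternatives by a grid of mesh $1/(2n)$ in the logarithms of their entries on $E$. Keep one member of each nonempty cell. There are at most $(2nB_n+1)^{|\mathcal S|^2|\mathcal A||\mathcal O|}$ cells, and passing to a representative costs another factor $e^{1/(2n)}$. ∎

We enlarge $c_0$ so that $B_n\ge\max\{1,\log(2n|\mathcal O|)\}$ for all $n$.

### B.2 Continuity of the information

For a pair $\theta$, define its *$n$-smoothed forecasts* by

$$f(o\mid w,a):=e^{-1/n}\theta(o\mid w,a)+\frac{1-e^{-1/n}}{|\mathcal O|},$$

choosing the conditional law arbitrarily on null histories. These forecasts are at least $e^{-B_n}$. Their product along a word satisfies

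$$f(w)\ge e^{-|w|/n}\theta(w). \tag{7}$$

**Lemma 3.** *If $\mathrm{dist}_n(\theta,\theta')\le1/n$, then $|F_n(\theta;i,\chi)-F_n(\theta';i,\chi)|\le B_n+2$ for all $i,\chi$.*

*Proof.* Let $f$ be the $n$-smoothed forecasts of $\theta$, and let $q\in Q_{i,n}$. On words of length $n$, we have $|\log(f/q_\rho)|\le nB_n$. Nonnegativity of relative entropy, the distance bound and (7) give

$$\Phi_n(\theta';\chi,q)\ge\mathbb E_{\theta'}\log\frac f{q_\rho}\ge\mathbb E_\theta\log\frac f{q_\rho}-B_n\ge F_n(\theta;i,\chi)-1-B_n .$$

By (5), extending this bound to all $q\in\mathrm{Alt}_i$ costs at most 1. Exchange $\theta$ and $\theta'$ for the reverse inequality. ∎

### B.3 From short windows to long horizons

**Lemma 4.** *If $W(\theta)=W(\theta')$, then $\theta$ and $\theta'$ are equivalent. Moreover, for each $\theta$ there are $C$ and $\kappa\in(0,1]$ such that, for all $\theta'$ and $n\ge1$,*

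$$\mathrm{dist}_n(\theta,\theta')\le Cn\,\|W(\theta)-W(\theta')\|_\infty^\kappa .$$

*Proof.* The first claim is the classical equivalence argument for automata (Tzeng, 1992). Write $\theta=(p,\nu)$ and $\theta'=(p',\nu')$. Let $N_w$ be the product along $w$ of the block-diagonal matrices $\mathrm{diag}(M^p_{ao},M^{p'}_{ao})$.

The spaces $\mathrm{span}\{N_w\mathbf 1:|w|\le t\}$ increase with $t$ and remain constant once two consecutive ones agree. They therefore stabilize by $t=\ell$. If $W(\theta)=W(\theta')$, marginalization shows that $(\nu,-\nu')$ annihilates the space with $t=\ell$. Hence it annihilates every $N_w\mathbf 1$.

Let $Z$ be the compact semialgebraic set of pairs $\theta''$ with $W(\theta'')=W(\theta)$. By (S3), the distance from $\theta'$ to $Z$ is at most $C\|W(\theta)-W(\theta')\|_\infty^\kappa$. Under any fixed policy, couple $\theta'$ with a nearest point of $Z$, one transition at a time. This bounds their $\mathrm{dist}_n$ by a constant times $n$ times their distance. The nearest point is equivalent to $\theta$, which proves the claim. ∎

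## C Proofs of Theorems 1 and 2

Fix $p\in\mathcal M$, and write $i=\mathrm{Ans}(p)$ and $H=H(p)$. Define

$$D:=\limsup_{n\to\infty}\ \sup_\nu\frac{I_n(p,\nu)}n .$$

Since a $B_1$-regular alternative exists, $0\le D\le B_1$.

**An observable score.** Fix $N\ge1$ and a probability vector $\lambda$ on $Q_{i,N}$. Let the bets be the laws $f\in\Delta(\mathcal O)$ with every entry at least $e^{-B_N}$. Set

$$G^\lambda(w):=\sum_{t\le|w|}\log f_t(o_t)-\sum_q\lambda_q\log q_\rho(w).$$

Each increment lies in $[-B_N,B_N]$. The contribution of the bets to $G^\lambda(w\mid h)$ does not depend on $h$. Also, $q_\rho(hw)/q_\rho(h)=q_b(w)$ for a belief $b$. Thus (4) shows that $G^\lambda$ is $B_N$-bounded.

Let $v(\lambda)$ be its rate in Theorem 4, and put $v_N:=\inf_\lambda v(\lambda)$.

From any initial law $\nu$, no forecast has a larger expected log score than the true conditional law. A strategy with behavior policy $\chi$ therefore satisfies

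$$\mathbb E[G^\lambda(w_n)]\le\sum_q\lambda_q\Phi_n((p,\nu);\chi,q). \tag{8}$$

Conversely, if the bets are the $N$-smoothed forecasts of $(p,\nu)$, then (7) gives

$$G^\lambda(w)\ge\sum_q\lambda_q\log\frac{p_\nu(w)}{q_\rho(w)}-\frac{|w|}N . \tag{9}$$

Because $Q_{i,N}\subseteq\mathrm{Alt}(p)$, inequality (9) implies $v_N\ge D-1/N$.

**The lower half of (1).** By Theorem 4(b) and (8), for every $\lambda$ some $\chi\in\mathcal X_n$ satisfies

$$\sum_q\lambda_q\Phi_n((p,\nu);\chi,q)\ge nv_N-8B_N\sqrt{Hn}.$$

The left side is finite and bilinear in $(\lambda,\chi)$ on a product of polytopes. The minimax theorem gives one $\chi$ that achieves the bound against every $q\in Q_{i,N}$. By (5),

$$I_n(p,\nu)\ge nv_N-8B_N\sqrt{Hn}-n/N. \tag{10}$$

Taking $N=n$ yields $I_n(p,\nu)\ge nD-2-8B_n\sqrt{Hn}$.

**An inequality at stopping times.** Divide (10) by $n$ and let $n\to\infty$ with $N$ fixed. This gives $v_N\le D+1/N$. Choose $\lambda$ with $v(\lambda)\le D+2/N$.

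Consider any initial law $\nu$, behavior policy and stopping time with mean $x<\infty$. Attach the smoothed forecasts as bets. Theorem 4(a) and (9) give

$$\min_{q\in Q_{i,N}}\mathbb E\log\frac{p_\nu(w_\tau)}{q_\rho(w_\tau)}\le\Big(D+\frac3N\Big)x+5B_N\sqrt{Hx}. \tag{11}$$

The expectations are finite: the log ratio is at most $B_N\tau$, and the exponential of its negative has mean at most one. Taking $\tau=N=n$ proves the upper half of (1). This proves Theorem 1, with $D(p)=D$.

**Change of measure.** Take a $\delta$-correct strategy with $x=\mathbb E_p[\tau]<\infty$. The event $\{\tau<\infty,\hat\imath=i\}$ has probability at least $1-\delta$ under $p$, and at most $\delta$ under every $q\in\mathrm{Alt}(p)$.

By data processing, the left side of (11), with $\nu=\rho$, is at least $\mathrm{kl}(1-\delta,\delta)$. Taking $N=\lfloor x\rfloor+1$ gives (2).

Finally, $\mathrm{kl}(1-\delta,\delta)=L-O(1)$. If $x\le T^\star(p)L$, the remainder in (2) is $O(\sqrt L\log L)$, which gives the last claim of Theorem 2. If $x>T^\star(p)L$, that claim is immediate. ∎

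## D Finiteness of the characteristic time

### D.1 Proof of Proposition 1

Let $\Gamma$ be the closure of $\mathrm{Alt}(p)$, and put $c_p:=\rho_{\min}\mu_{p,\min}$.

Suppose $(q,\nu)$ is equivalent to $(p,\mu_p)$, with $q\in\Gamma$. For every word,

$$p_\rho(w)\le\frac{p_{\mu_p}(w)}{\mu_{p,\min}}=\frac{q_\nu(w)}{\mu_{p,\min}}\le\frac{q_\rho(w)}{c_p}. \tag{12}$$

By (5), $I_n(p,\rho)\le1+\log(1/c_p)$. Hence $D(p)=0$.

For a $\delta$-correct strategy, $\mathbb P_{q'}(\tau\le t,\hat\imath=\mathrm{Ans}(p))$ is continuous in $q'$ and at most $\delta$ on $\mathrm{Alt}(p)$. The bound therefore holds at $q$. By (12), this event has probability at most $\delta/c_p$ under $p$. Letting $t\to\infty$ and adding the error probability gives the stated bound.

Conversely, suppose there is no equivalent pair. By Lemma 4, $W(p,\mu_p)$ is at sup-norm distance $\varepsilon>0$ from the compact set

$$\mathcal W:=\{W(q,\nu):q\in\Gamma,\ \nu\in\Delta(\mathcal S)\}.$$

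Run the anchor policy for $N$ consecutive windows of length $\ell$. Let $\mathcal E$ be the event that their empirical law is within $\varepsilon/2$ of $W(p,\mu_p)$. Assumption 2 and the ergodic theorem give $\mathbb P_p(\mathcal E)\to1$.

Under $q\in\Gamma$, the conditional law of each window is $W(q,b)$ for some belief $b$. This is linear in $b$, so the average of the conditional laws lies in $\mathcal W$. The Azuma–Hoeffding inequality gives $\mathbb P_q(\mathcal E)\le Ce^{-cN}$, uniformly in $q$. By data processing,

$$I_{N\ell}(p,\rho)\ge\mathbb P_p(\mathcal E)(cN-\log C)-\log2 .$$

Thus $D(p)>0$. ∎

### D.2 Proof of Proposition 2

*(a)* Suppose $(q,\nu)$ is equivalent to $(p,\mu_p)$. By linear independence of the sensor rows, the law of $(o_1,o_2)$ given $(a_1,a_2)$ determines the law of $(s_1,s_2)$.

After averaging over $a_1$, the law of $s_1$ is the positive vector $\mu_p$. Conditioning on $s_1$ shows that $p$ and $q$ have the same transitions, so $q=p$. But $p$ is not in the closure of $\mathrm{Alt}(p)$, because the answer is locally constant. Proposition 1 applies.

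*(b)* Suppose first that the matrix $(p_{\mu_p}(ww'))_{w,w'}$ has rank $|\mathcal S|$, and that $(q,\nu)$ is equivalent to $(p,\mu_p)$. By stationarity, each $(q,\nu P_q^t)$ is also equivalent to $(p,\mu_p)$. Taking a Cesàro limit, we may assume that $\nu$ is stationary for $P_q$.

Decompose $\nu$ over the recurrent classes of $P_q$. Under the anchor policy, this writes the ergodic action–observation law of $(p,\mu_p)$ as a mixture of stationary laws. An ergodic law is extreme among stationary laws, so each class of positive weight produces that same law.

A class with $k$ states gives a matrix of rank at most $k$. Hence $P_q$ is irreducible and $\nu=\mu_q$. In this setting the values depend only on the stationary word probabilities, so $V_{q,j}=V_{p,j}\ne0$ for all $j$. By continuity, $q$ is not a limit of alternatives. Proposition 1 gives $T^\star(p)<\infty$.

It remains to show that the rank condition holds almost everywhere. Consider the deterministic cycle on $\mathcal S$ that emits one symbol at a marked state and another symbol elsewhere. Words of length $|\mathcal S|$ identify both their initial and terminal states, so the matrix has a nonzero minor of order $|\mathcal S|$. This minor is a rational function on the kernels with irreducible anchor matrix. It is not identically zero, so it is nonzero almost everywhere.

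*(c)* Let $\Sigma_p$ be the set of stationary state–action occupancies, and write

$$\Phi(p;\omega,q):=\sum_{s,a}\omega_{sa}\,\mathrm{KL}\big(p(\cdot\mid s,a)\,\|\,q(\cdot\mid s,a)\big).$$

Wang and Ariu define the inverse characteristic time as $\max_{\omega\in\Sigma_p}\inf_q\Phi(p;\omega,q)$. Their Lemma 5 shows that the infimum is unchanged when restricted to full-support alternatives with nonzero values.

With observed states, $\Phi_n$ equals a nonnegative first-round term plus $\Phi(p;\bar N,q)$, where $\bar N$ contains the expected visit counts in rounds $2,\dots,n$. The first-round term is bounded for each fixed full-support $q$.

Along nearly optimal policies, flow balance places every limit point $\omega$ of $\bar N/n$ in $\Sigma_p$. Thus $D(p)\le\Phi(p;\omega,q)$ for all full-support alternatives, which gives one inequality.

For the other, mix any $\omega\in\Sigma_p$ with weight $\varepsilon$ of the anchor occupancy, and play the associated stationary policy. Its expected counts satisfy $\bar N\ge(1-2\varepsilon)n\omega$ for large $n$. Hence $D(p)\ge(1-2\varepsilon)\inf_q\Phi(p;\omega,q)$. Let $\varepsilon\downarrow0$. ∎

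## E Proof of Theorem 3

### E.1 Correctness

Let $\bar p(w)$ be the average of $p'_\rho(w)$ under the uniform law on $\mathcal P$. We use the shrinking argument of Blum and Kalai (1999).

For $p'\in\mathcal P$ and $x=1/(t+1)$, the set $(1-x)p'+x\mathcal P$ has mass $x^d$. Each of its members gives a length-$t$ word at least $(1-x)^t\ge1/3$ times its likelihood under $p'$. Therefore

$$\bar p(w_t)\ge\frac{\max_{p'}p'_\rho(w_t)}{3(t+1)^d}.$$

If the true $p\in\mathcal M$ leaves $\mathcal Q_t$, then $\bar p(w_t)/p_\rho(w_t)\ge1/\delta$. This ratio is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $1/\delta$ with probability at most $\delta$. While $p\in\mathcal Q_t$, the only answer that can be returned is $\mathrm{Ans}(p)$.

For the rest of the proof, fix $p\in\mathcal M$ with $D:=D(p)>0$, and continue sampling after stopping. Constants $c,C$ may depend on $p$ and the testing problem. Put

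$$\theta^\star:=(p,\mu_p),\qquad i^\star:=\mathrm{Ans}(p),\qquad \Lambda_t(q):=\log\frac{p_\rho(w_t)}{q_\rho(w_t)}.$$

### E.2 The planned policies are nearly optimal

Conditionally on the past at the start of a cycle in epoch $k$, the hidden state after its first $k^2$ rounds has a law $\nu$ satisfying

$$\|\nu-\mu_p\|_1\le Ce^{-ck^2}. \tag{13}$$

Let $\mathcal G_k:=\{\theta^\star\in\Theta_k\}$. Inequality (13) and the Azuma–Hoeffding inequality give

$$\mathbb P_p(\mathcal G_k^c)\le C\exp(-c2^{k/12}). \tag{14}$$

On $\mathcal G_k$, Lemma 4 at $\theta^\star$ gives $\mathrm{dist}_n(\theta,\theta')\le Cn2^{-\kappa k/3}$ for all $\theta,\theta'\in\Theta_k$. For all large $k$, it follows that

$$c2^{\kappa k/6}\le n_k\le2^{k/2},\qquad \mathrm{dist}_{n_k}(\theta_k,\theta^\star)\le1/n_k. \tag{15}$$

Write $n=n_k$. If $i\ne i^\star$, then $p\in\mathrm{Alt}_i$, and so

$$F_n(\theta^\star;i,\chi)\le\Phi_n(\theta^\star;\chi,p)\le\log(1/\rho_{\min}).$$

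For $i=i^\star$, Theorem 1 gives a supremum over $\chi$ of at least $nD-C\sqrt n\log(2n)$. By Lemma 3, replacing $\theta^\star$ by $\theta_k$ changes these quantities by at most $B_n+2$. Thus, on $\mathcal G_k$ and for all large $k$, we have $i_k=i^\star$ and

$$F_n(\theta^\star;i^\star,\chi_k)\ge nD-C\sqrt n\log(2n). \tag{16}$$

### E.3 Information in one cycle

Fix a regular $q\in\mathrm{Alt}(p)$. Over any segment whose length is known at its start, the conditional mean increment of $\Lambda_t(q)$ is a relative entropy, and hence is nonnegative.

Now consider a navigation cycle in a large epoch $k$, on $\mathcal G_k$. Let $b$ and $b'$ be the beliefs under $p$ and $q$ after its anchor rounds. Since $q_{b'}(w)\le q_\rho(w)/\rho_{\min}$, the increment over the remaining $n=n_k$ rounds is at least

$$\log\frac{p_b(w)}{q_\rho(w)}+\log\rho_{\min}.$$

Conditionally on the start of the cycle, $b$ has mean $\nu$ as in (13). Relative entropy is convex in its first argument. The conditional mean increment over the whole cycle is therefore at least

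$$\Phi_n((p,\nu);\chi_k,q)+\log\rho_{\min}.$$

For large $k$, we have $\mathrm{dist}_n((p,\nu),\theta^\star)\le\|\nu-\mu_p\|_1\le1/n$. Lemma 3, (15) and (16) now bound the conditional mean below by

$$nD-C\sqrt n\log(2n)\ge(k^2+n)(D-C'2^{-\zeta k}),\qquad \zeta:=\kappa/13. \tag{17}$$

The constants do not depend on $q$.

### E.4 Concentration and stopping

Fix a large $t$. Split the first $t$ rounds into cycles, truncating the last one. Epoch $k$ has length between $2^k$ and $C2^k$, so every epoch involved has $2^k\le Ct$. The cycle lengths $l_r$ are known at their starts and satisfy $l_r\le C\sqrt t$. Hence $\sum_rl_r^2\le Ct^{3/2}$.

For $q\in Q_{i^\star,t}$, let $Y_r$ be the increment of $\Lambda(q)$ in cycle $r$, and let $\bar Y_r$ be its conditional mean.

By (14), with probability $1-O(t^{-2})$, the event $\mathcal G_k$ holds for every $k$ with $2^k\ge\sqrt t$. Earlier epochs and the last cycle occupy $O(\sqrt t)$ rounds. Estimation occupies $O(t^{3/4}\log^2t)$ rounds. Apply (17) to all remaining cycles. Since $\zeta<1/4$, on this event,

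$$\sum_r\bar Y_r\ge Dt-Ct^{1-\zeta}\qquad\text{for every }q\in Q_{i^\star,t}. \tag{18}$$

Next, $Y_r\le B_tl_r$, and the conditional mean of $e^{-Y_r}$ is at most one. For $0<\xi\le1$ and real $y$,

$$e^{-\xi y}\le1-\xi y+\xi^2\big((y^+)^2/2+e^{-y}\big).$$

It follows that

$$\mathbb E[e^{-\xi Y_r}\mid\text{past}]\le\exp(-\xi\bar Y_r+2\xi^2B_t^2l_r^2).$$

Take $\xi=t^{-3/4}$ and apply Markov's inequality to the resulting exponential supermartingale. With probability at least $1-e^{-z}$,

$$\Lambda_t(q)\ge\sum_r\bar Y_r-t^{3/4}(CB_t^2+z).$$

Set $z=\log|Q_{i^\star,t}|+2\log t=O(\log t)$, and take a union bound over $q$. Combining this with (18) and (5) gives

$$\mathbb P_p\Big(\inf_{q\in\mathrm{Alt}(p)}\Lambda_t(q)<Dt-Ct^{1-\zeta}\Big)\le Ct^{-2}. \tag{19}$$

If the infimum in (19) is at least $\beta(t,\delta)$, then $\mathcal Q_t\cap\mathrm{Alt}(p)=\varnothing$, so the algorithm has stopped by time $t$.

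Since $\beta(t,\delta)=L+O(\log t)$, there is $t_\delta=L/D+O(1+L^{1-\zeta})$ beyond which (19) applies and $Dt-Ct^{1-\zeta}\ge\beta(t,\delta)$. Therefore

$$\mathbb E_p[\tau_\delta]\le t_\delta+1+\sum_{t\ge t_\delta}Ct^{-2}\le T^\star(p)L+O(1+L^{1-\zeta}).\qquad∎$$

## F Computability

### F.1 Proof of Corollary 1

For each integer $c_0$, condition (6) is a first-order sentence. By (S1), a search finds a valid $c_0$. The same fact lets us construct $\mathcal I$ and the sets $Q_{i,n}$, with algebraic entries.

For an algebraic pair $\theta$, the problem

$$\max_{\chi\in\mathcal X_n}\ \min_{q\in Q_{i,n}}\Phi_n(\theta;\chi,q) \tag{20}$$

has a rational feasible polytope and finite, computable objective coefficients. It can therefore be solved to any positive accuracy. By (5), its inner minimum lies between $F_n(\theta;i,\chi)$ and $F_n(\theta;i,\chi)+1$.

Any positive power of $P_p$ gives a computable upper bound on $H(p)$. Thus (1) and (20) compute $D(p)$ to any precision. By Lemma 4, the criterion in Proposition 1 is a first-order sentence, so $D(p)>0$ is decidable. When it holds, $1/D(p)$ is computable.

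In PT-CH, the stopping test, the choice of $n_k$ and the choice of $\theta_k$ are effective by (S1). Solving (20) within accuracy 1, jointly over $i\in\mathcal I$, meets the planning tolerance of 2. ∎

### F.2 Proof of Corollary 2

*(a)* The score $\sum_tr(a_t,o_t)$ is $1$-bounded, so Theorem 4 gives the finite-horizon estimate. Part (a) of that theorem bounds every gain by $v$. Repeating the strategy from part (b) achieves gain at least $v-8\sqrt{H(p)/n}$ from every initial law. Hence the optimal gain is $v$. Backward induction over histories computes the $n$-step value, and so approximates $v$ with a known error.

*(b)* We use the following gap theorem (Condon and Lipton, 1989; Madani et al., 2003). No algorithm distinguishes rational probabilistic automata that accept some word with probability above $4/5$ from those that accept every word with probability at most $1/5$.

Given such an automaton, add states *win* and *lose* and actions *end* and *reset*, with these transitions:

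- Letters act as in the automaton and fix the two new states.
- The action *end* sends accepting states to *win*, sends other automaton states to *lose*, and fixes the two new states.
- The action *reset* sends every state to the initial state.

Delete states that are unreachable from the initial state. The anchor chain is then irreducible, and the reset loop at the initial state makes it aperiodic.

Use a single observation symbol, and give reward one exactly in *win*. Under a deterministic action sequence, the probability of being in *win* at any time is either zero or the acceptance probability of some word. Playing that word, then *end*, and never resetting attains this probability as a gain. The optimal gain from the initial state is therefore the supremum of the acceptance probabilities. Approximating it within $1/4$ would decide the gap problem. ∎
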